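\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Outlier-Robust Clustering of Nonlinear and Heavy-Tailed Mixtures}
\author{Claude}
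\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi and Kothari showed that Gaussians separated in total variation (TV) distance can be clustered efficiently in the presence of outliers. We extend their theorem from \emph{affine} images of a Gaussian to images under \emph{arbitrary unknown rational maps} of bounded degree. The latent dimension is unrestricted. A component may lie on a curved variety, be far from elliptical or log-concave, and have no mean. For each pair of components, we ask only that some low-degree polynomial be typically much larger on one than on the other, by a factor independent of the dimension. For Gaussian and multivariate Student components this follows from TV separation.

For $k$ equal clusters in $\R^d$, our algorithm tolerates a $0.49/k$ fraction of outliers and labels all but an $\eta$ fraction of the uncorrupted points correctly. It uses $n\ge d^{\poly(k)}/\eta^2$ samples and time $n\cdot d^{\poly(k)}$. Even for Gaussians, this improves on the outlier tolerance and the running time of Ivkov and Kothari.

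The main ingredient is a sum-of-squares version of the Carbery--Wright inequality: Gaussian polynomials of any fixed degree have anti-concentration certificates of degree $\poly(1/\delta)$, in every dimension.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Over the past decade, algorithmic robust statistics has moved from estimating one Gaussian \cite{DKK16,LRV16} to separating mixtures of them. Spherical mixtures came first \cite{HL18,KSS18}. Bakshi and Kothari \cite{BK20}, and independently Diakonikolas, Hopkins, Kane and Karmalkar \cite{DHKK20}, then handled arbitrary covariances under TV separation. Ivkov and Kothari \cite{IK22} improved the guarantees by way of list-decodable covariance estimation.

These algorithms tell clusters apart by their means and covariances, and they require moment bounds on every cluster. In this paper we give an algorithm for a large class of mixtures for which neither is available.

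\paragraph{Clustering nonlinear images of Gaussians.}
A Gaussian cluster is obtained by applying an affine map to a standard Gaussian vector $g$. We allow any rational map of bounded degree, with a different unknown map for each cluster. For example, the parabolas $(g,g^2-1)$ and $(g,1-g^2)$ have the same mean and covariance, and a Cauchy cluster has neither. Our algorithm handles both, in high dimension and without estimating the maps.

\paragraph{Techniques.}
Like \cite{BK20}, we rely on \emph{certifiable anti-concentration}, introduced in \cite{KKK19,RY20}. The certificates in those works concern a linear form $f$, and come from a univariate polynomial $b\ge0$ with $b(0)=1$ and $\E\, b(f)$ small. For nonlinear $f$ such a $b$ need not exist in any degree, because the cube of a Gaussian is not determined by its moments \cite{Ber88}. We get around this with a \emph{polynomial cutoff}: a polynomial in the coefficients of $f$ that is close to $1$ and suppresses the tails of $f$.

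\subsection{Our Results}

\begin{definition}[Rational Gaussians]\label{def:rational}
A distribution on $\R^d$ is a \emph{degree-$t$ rational Gaussian} if it is the law of $\Phi(g)/q(g)$. Here $g$ is a standard Gaussian vector of any finite dimension, and $\Phi_1,\dots,\Phi_d$ and $q\not\equiv0$ are polynomials of degree at most $t$.
\end{definition}

\begin{definition}[Polynomial Separation]\label{def:sep}
Distributions $P,P'$ are \emph{$\Delta$-separated in degree $t$} if some polynomial $f$ of degree at most $t$ has $\med_P|f|>\Delta\med_{P'}|f|$ or $\med_{P'}|f|>\Delta\med_{P}|f|$, where $\med$ denotes the median.
\end{definition}

\begin{definition}[Corruption with Margin $\alpha$]\label{def:model}
Let $C_i$ be an i.i.d.\ sample from $P_i$ for $i\le k$, with $\sum_i|C_i|=n$. An adversary who sees everything keeps subsets $G_i\subseteq C_i$ and adds a set $O$ of arbitrary points. The input is $Y=G_1\cup\dots\cup G_k\cup O$, where $|Y|\le n$. It has \emph{margin $\alpha$} if $|G_i|\ge|O|+\alpha n$ for every $i$.
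\end{definition}

This includes the strong contamination model of \cite{BK20}, and also allows unequal clusters and further deletions. Note that $k\le1/\alpha$. Throughout, $d\ge2$ and $\alpha,\eta\in(0,1/2]$.

\begin{theorem}[Main Result, Outlier-Robust Clustering of Rational Gaussians]\label{thm:main}
For every $t$ there is a constant $C$ and an algorithm with the following guarantee. Let $P_1,\dots,P_k$ be degree-$t$ rational Gaussians on $\R^d$ that are pairwise $(\alpha\eta)^{-C}$-separated in degree $t$. Let $n\ge d^{\alpha^{-C}}/\eta^2$ and let $Y$ have margin $\alpha$. Given $Y,n,k,\alpha,\eta$, the algorithm runs in time $n\cdot d^{\alpha^{-C}}$ and outputs a partition $\hat C_1,\dots,\hat C_k$ of $Y$. With probability at least $0.99$, after renumbering,
\[
|\hat C_i\cap G_i|\ge(1-\eta)|G_i|\qquad\text{for every }i\le k.
\]
\end{theorem}

The \emph{Student distribution} with $\nu$ degrees of freedom is the law of $\mu+Ag/\sqrt V$, where $V\sim\chi^2_\nu/\nu$ is independent of $g$. It is Cauchy for $\nu=1$ and Gaussian for $\nu=\infty$.

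\begin{corollary}[Clustering under TV Separation]\label{cor:tv}
Let $P_1,\dots,P_k$ be Student distributions with unknown $\nu_i\in\{1,2,\dots,\infty\}$ and arbitrary $\mu_i,A_i$ of any rank. If $\dtv(P_i,P_j)\ge1-\exp(-\poly(1/\alpha\eta))$ for all $i\ne j$, then the conclusion of Theorem~\ref{thm:main} holds.

In particular, suppose the clusters have equal size and an $\epsilon\le0.49/k$ fraction of the sample is replaced. Then $n\ge d^{\poly(k)}/\eta^2$ samples and time $n\cdot d^{\poly(k)}$ suffice for $|\hat C_i\cap C_i|/|C_i|\ge1-k\epsilon-\eta$.
\end{corollary}

\paragraph{Discussion.}
For equal-weight Gaussian mixtures the guarantees compare as follows.
\begin{center}
\begin{tabular}{llll}
&outlier fraction&error&time\\\hline
\cite[Theorem 1.1]{BK20}&$\epsilon\ll k^{-2k}$&$O(k^{2k})(\epsilon+\eta)$&$n^{\poly(k/\eta)}$\\
\cite[Corollary 1.9]{IK22}&$\epsilon\ll k^{-2}$&$O(k\epsilon+\eta)$&$n^{\poly(k/\eta)}$\\
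Corollary~\ref{cor:tv}&$\epsilon\le0.49/k$&$k\epsilon+\eta$&$n\cdot d^{\poly(k)}$
\end{tabular}
\end{center}

\emph{Dependence on the outliers.} The term $k\epsilon$ counts only points that the adversary removed. A positive margin is necessary. Indeed, let $Y$ consist of $k+1$ equal, distant groups, a random one of which is $O$. For $\eta<1/2$, a partition into $k$ parts is correct for at most two of the choices.

\emph{Dependence on the separation.} Under Definition~\ref{def:model}, the dependence on $\alpha$ is optimal up to the degree of the polynomial. Let $\sigma=20\alpha\le1/2$. The even mixture of $\cN(\pm1,\sigma^2)$ has density at most $2/\sigma$ times that of $\cN(0,1)$. Take three equal clusters from $\cN(0,1)$ and $\cN(L\pm1,\sigma^2)$, with $L$ large. By deletions the adversary can present $\alpha n$ points from each of $\cN(\pm1,\sigma^2)$ and $\cN(L\pm1,\sigma^2)$. The mirror-image mixture yields the same input and calls for a different partition. Yet the components are $\Omega(1/\alpha)$-separated and at TV distance $1-e^{-\Omega(1/\alpha^2)}$.

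\emph{Scope.} For general rational Gaussians we assume Definition~\ref{def:sep}; we do not claim that TV separation suffices. Our class contains both families for which \cite{BK20} verify their analytic hypotheses, but we do not claim that it contains every distribution satisfying them. We have not optimized $C$.

\paragraph{Certifiable anti-concentration of Gaussian polynomials.}
Theorem~\ref{thm:main} rests on the following certificate.

\begin{theorem}[Sum-of-Squares Carbery--Wright]\label{thm:cert}
For every $\ell$ there is a constant $C$ such that the following holds. Let $\phi_1,\dots,\phi_D$ be orthonormal polynomials of degree at most $\ell$ in a standard Gaussian vector $g$, and let $f_v=\sum_iv_i\phi_i$. For every $\delta\in(0,1/2]$ there is a polynomial $\Psi(v,g)$ of total degree at most $\delta^{-C}$ such that:
\begin{enumerate}
\item for every $g$, both $\Psi$ and $\delta^{-C}f_v(g)^2+\Psi-|v|^2$ are sums of squares in $v$;
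\item $\pE\,\E_g\Psi\le\delta$ for every pseudo-distribution of degree at least $\delta^{-C}$ that satisfies $|v|^2\le1$.
\end{enumerate}
\end{theorem}

\paragraph{List-decoding the sizes of polynomials.}
Let $\cP$ be the space of polynomials of degree at most $t$ on $\R^d$. By a \emph{seminorm} we always mean the square root of a positive semidefinite quadratic form on $\cP$.

\begin{theorem}[List-Decoding Rational Gaussians]\label{thm:list}
For every $t$ there is a constant $C$ and a deterministic algorithm with the following guarantee. Let $X$ be an i.i.d.\ sample of size $n\ge d^{\alpha^{-C}}$ from a degree-$t$ rational Gaussian $P$. With probability at least $1-\alpha/1000$ over $X$, on every input $Y$ of size $n$ that shares $\alpha n$ points with $X$, the algorithm outputs in time $n^{\alpha^{-C}}$ a list of seminorms. One of them, $M$, satisfies
\[
\alpha^CM(f)\le\med_P|f|\le\alpha^{-C}M(f)\qquad\text{for all }f\in\cP.
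\]
\end{theorem}

\paragraph{Applications.}
Rational Gaussians include the outputs of constant-depth generative networks with polynomial activations, Wishart matrices, and random low-rank matrices and tensors of bounded order. They include the uniform distribution on a simplex, whose coordinates are $(g_i^2+g_i'^2)/\sum_j(g_j^2+g_j'^2)$. If $\Gamma\in\R^{r\times\nu}$ and $h\in\R^\nu$ are standard Gaussian, then
\begin{equation}\label{eq:student}
\mu+\sqrt\nu\,A\,\Gamma h/|h|^2
\end{equation}
is Student with $\nu$ degrees of freedom, so these distributions have degree $2$. For $\nu=r$, the inverse stereographic image of $\Gamma h/|h|^2$ is uniform on a sphere. Hence uniform distributions on spheres and, by projection, on balls have degree $4$.

Two components are $\Delta$-separated for every $\Delta$ as soon as some $f\in\cP$ vanishes on exactly one of them. Thus Theorem~\ref{thm:main} robustly clusters unions of such varieties, including distinct ellipsoids and noiseless mixed polynomial regressions, however close they are. Since deletions are allowed, it also applies to truncations and other bounded reweightings of all these examples.

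\subsection{Related Works}

The closest works are \cite{BK20,DHKK20,IK22}. For Gaussians, \cite{LM21,BDJ22} dispense with separation when the outlier fraction is very small in terms of $k$, and \cite{PSD26} uses \cite{IK22} for density estimation. The algorithms of \cite{ABB24} are faster for centered Gaussians and for a common covariance. Beyond Gaussians, \cite{BKR24} gives quasi-polynomial anti-concentration certificates for linear forms, and \cite{Sto26} certifies moment upper bounds for log-concave distributions. For heavy tails, \cite{Nov25} robustly estimates the scatter of one elliptical distribution, and \cite{KKLZ26} learns mixtures whose characteristic functions decay slowly. A single smoothed polynomial image of a Gaussian is learned, without outliers, in \cite{CLLZ23}.

We borrow several ideas. The outline of our list-decoder, which alternates between finding thin directions, removing heavy tails and splitting by Paley--Zygmund, is that of \cite{IK22}. The minimum-norm pseudo-distribution and its rounding come from \cite{KKK19}, and filtering from \cite{DKK16}. The selection step is a variant of the Scheff\'e tournament \cite{DL01}. Approximators for a \emph{fixed} Gaussian polynomial appear in work on fooling polynomial threshold functions \cite{DKN10,Kan11a}. They use a decomposition adapted to that polynomial, whereas our $\Psi$ must be a polynomial in its coefficients. Comparing a polynomial with its successive derivatives is an idea of Kane \cite{Kan11b}. Decoupling and Gaussian integration by parts are classical.

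\section{Overview}

\paragraph{What to estimate.}
We describe a component $P$ by the map $f\mapsto\med_P|f|$ on $\cP$. For a rational Gaussian this is a seminorm $\|\cdot\|_P$ up to constant factors. Two seminorms that are far apart give a polynomial test that separates the two components. So it suffices to find a list containing an approximation to each $\|\cdot\|_{P_i}$, and then to select from it (Section~\ref{sec:cluster}).

\paragraph{Finding the list.}
By anti-concentration, the empirical seminorm of any set with many inliers is at least a multiple of $\|\cdot\|_P$. If it is much larger, some polynomial is small on the inliers and large on the set. We search for this polynomial, together with the points where it is small, by a sum-of-squares relaxation. Theorem~\ref{thm:cert} shows that rounding gives a polynomial that is small on $P$ itself. We then discard the points where it is large (Section~\ref{sec:list}). The latent Gaussians appear only in the analysis.

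\paragraph{Proving the certificate.}
Split $g=\sqrt{1-\tau}\,x+\sqrt\tau\,y$ with $\tau$ small. Given $x$, the polynomial $f$ is nearly linear in $y$, so it is rarely small unless $\nabla f$ is small. Iterating over the derivatives bounds the norm of $f$ (Section~\ref{sec:cert}).

The obstacle is that the intercept and slope have heavy tails in $x$. A degree-$m$ polynomial bump stays bounded only up to distance about $m$. We therefore need $2m$-th moments well below $m^{2m}$, while for degree $\ell$ they can be $m^{\ell m}$. To cut them down, we write $f$ as a sum of $O(\log m)$ terms and a negligible remainder. Each term is conditionally Gaussian, with variance given by a polynomial of degree $\ell-1$. By induction we can cut off these variances, which brings the moments of $f$ down to about $m^{7m/4}$. This is small enough to cut off $f$ itself and continue the induction (Section~\ref{sec:toolkit}).

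\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Constants in $O(\cdot)$ and $\poly(\cdot)$ depend only on the degree $t$ or $\ell$. As is customary, we count real arithmetic operations and ignore rounding errors in convex programming.

\paragraph{Probability Preliminaries.}

\begin{fact}[Carbery--Wright \cite{CW01}]
A nonzero polynomial $f$ of degree at most $\ell$ in standard Gaussians satisfies $\Pr[|f|\le\epsilon(\E f^2)^{1/2}]\le O(\epsilon^{1/\ell})$.
\end{fact}

Let $P$ be the law of $\Phi/q$, scaled so that $\E q^2=1$. For $f\in\cP$, put
\[
\bar f=q^t\cdot f(\Phi/q),\qquad \|f\|_P=(\E\bar f^2)^{1/2}.
\]
Then $\bar f$ is a polynomial of degree at most $t^2$ in $g$ and is linear in $f$. Applying Carbery--Wright and Markov's inequality to $\bar f$ and to $q$ gives the following.

\begin{lemma}[Typical Size of a Polynomial]\label{lem:size}
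There is $c=c(t)$ such that for all $f\in\cP$ and $\beta\le1/2$, with probability at least $1-\beta$ over $x=\Phi(g)/q(g)$,
\[
\beta^{c}\|f\|_P\le|f(x)|\le\beta^{-c}\|f\|_P\qquad\text{and}\qquad\beta^c\le|q(g)|^t\le\beta^{-c}.
\]
In particular, $\med_P|f|=\Theta(\|f\|_P)$.
\end{lemma}

\begin{fact}[Uniform Convergence, see \cite{DL01}]\label{fact:vc}
The sets $\{|f|\le\theta\}$ and $\{|f|<\theta\}$ with $f\in\cP$ have VC dimension $O(d^t)$. Hence, with probability $1-\gamma$, an i.i.d.\ sample of size $O((d^t+\log(1/\gamma))/\beta^2)$ estimates all their probabilities within $\beta$.
\end{fact}

\subsection{Pseudo-distributions and sum-of-squares proofs}

A degree-$m$ pseudo-distribution is given by a linear functional $\pE$ on polynomials of degree at most $m$, with $\pE1=1$ and $\pE h^2\ge0$. It satisfies $A\ge0$ if $\pE Ah^2\ge0$, and $A=0$ if $\pE Ah=0$, whenever the degrees permit. Convex optimization over those satisfying a bounded system of size $n$ takes time $n^{O(m)}$.

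We write $A\preceq B$ if $B-A$ is a sum of squares. If $A,B$ also involve Gaussian variables, this is required for each value of those variables. The relation is preserved by multiplying with a sum of squares and by averaging. We use these standard facts, for which see \cite{FKP19} or \cite[Section 3]{BK20}.
\begin{enumerate}
\item Nonnegative quadratic forms and nonnegative univariate polynomials are sums of squares. A polynomial that is nonnegative on $[0,\infty)$ becomes a sum of squares when a sum of squares is substituted into it. One that is nonnegative on $[0,1]$ has nonnegative pseudo-expectation under $0\le x\le1$.
\item For even $m$, $(\sum_{i\le J}A_i)^m\preceq J^{m-1}\sum_iA_i^m$.
\item Pseudo-expectations satisfy Cauchy--Schwarz. For even $p$ they satisfy H\"older's inequality $\pE AB^{p-1}\le(\pE A^p)^{1/p}(\pE B^p)^{1-1/p}$, and hence the triangle inequality for $(\pE A^p)^{1/p}$.
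\end{enumerate}

\begin{fact}[Certifiable Hypercontractivity \cite{KOTZ14}]\label{fact:hyper}
Let $F$ be a vector of polynomials of degree at most $\ell$ in standard Gaussians, with indeterminate coefficients. For every integer $p\ge1$, $\ \E|F|^{2p}\preceq(11p)^{\ell p}(\E|F|^2)^p$.
\end{fact}

The result of \cite{KOTZ14} gives $\E f^{2p}\preceq(2p-1)^{\ell p}(\E f^2)^p$ for scalar polynomials in random signs. It passes to Gaussians by the central limit theorem, since the cone of sums of squares is closed. For vectors, apply it to $\langle F,h\rangle$ with a fresh Gaussian $h$, and use $\E_h\langle F,h\rangle^{2p}=(2p-1)!!\,|F|^{2p}$ and $(2p-1)!!\ge(p/e)^p$.

\section{Outlier-Robust Clustering of Rational Gaussians}\label{sec:cluster}

In this section we derive Theorem~\ref{thm:main} from Theorem~\ref{thm:list}. For seminorms $M,M'$, let $\rho(M,M')\in[1,\infty]$ be the least $K\ge1$ with $M\le KM'$ and $M'\le KM$. Clearly $\rho(M,M'')\le\rho(M,M')\rho(M',M'')$.

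\subsection{Algorithm}

Suppose $\rho(M,M')>\Lambda^2$. After possibly exchanging $M$ and $M'$, an eigenvector computation gives $f$ with $M(f)=\Lambda$ and $M'(f)<1/\Lambda$. Fix one such $f$ for the pair, and define the complementary \emph{tests}
\[
T_\Lambda(M,M')=\{|f|>1\},\qquad T_\Lambda(M',M)=\{|f|\le1\}.
\]
Let $K=\poly(1/\alpha)$ bound $\rho(M,\|\cdot\|_P)$ in Theorem~\ref{thm:list} with parameter $\alpha/2$. With $c$ from Lemma~\ref{lem:size}, set
\[
\beta=\alpha^2\eta/4,\qquad u=2(2/\beta)^c,\qquad\Lambda_1=Ku,\qquad\Lambda_2=K\Lambda_1^2u.
\]

\begin{mdframed}
\begin{algorithm}[Outlier-Robust Clustering]\mbox{}
\begin{description}
\item[Given:] A corrupted sample $Y$ with margin $\alpha$.
\item[Output:] A partition $\hat C_1,\dots,\hat C_k$ of $Y$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Pad a copy of $Y$ to size $n$ with arbitrary points. Run Algorithm~\ref{alg:list} with parameter $\alpha/2$ on a random subset of size $n_0=d^{\poly(1/\alpha)}$. Call the resulting list $\mathcal L$.
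\item The \emph{score} of $M\in\mathcal L$ is the minimum of $|Y\cap\bigcap_{M'\in\mathcal S}T_{\Lambda_1}(M,M')|$ over all sets $\mathcal S$ of at most $k$ members $M'\in\mathcal L$ with $\rho(M,M')>\Lambda_1^2$. Compute all scores.
\item For $i=1,\dots,k$, let $\hat M_i$ be a remaining member of highest score, and delete all $M$ with $\rho(M,\hat M_i)\le\Lambda_1^4$.
\item Put $y$ in $\hat C_i$ if $y\in T_{\Lambda_2}(\hat M_i,\hat M_j)$ for all $j\ne i$. Place the other points arbitrarily.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\paragraph{Analysis of the Algorithm.}

\begin{lemma}[Tests Keep Nearby Clusters]\label{lem:test}
With probability $0.999$, the following holds for all $i,\Lambda,M,M'$ with $\rho(M,M')>\Lambda^2$. If $\rho(M,\|\cdot\|_{P_i})\le\Lambda/u$, then $T_\Lambda(M,M')$ contains all but $\beta|C_i|$ points of $C_i$.
\end{lemma}
\begin{proof}
If the test is $\{|f|>1\}$, then $\|f\|_{P_i}\ge u$. If it is $\{|f|\le1\}$, then $\|f\|_{P_i}\le1/u$. Either way it has $P_i$-probability at least $1-\beta/2$ by Lemma~\ref{lem:size}. Apply Fact~\ref{fact:vc}, using $|C_i|\ge\alpha n$.
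\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{The list.} Fix $i$. Extend $C_i$ to an i.i.d.\ sample of size $n$, and match it bijectively with the padded input so that each point of $G_i$ is matched with itself. Step 1 selects a uniformly random set of indices of this sample, independent of the sample. The corresponding clean points are therefore i.i.d. Except with probability $e^{-\Omega(\alpha n_0)}$, at least $\alpha n_0/2$ of them are in $G_i$. By Theorem~\ref{thm:list} and a union bound, with probability $0.995$ the list contains, for every $i$, some $M_i$ with $\rho(M_i,\|\cdot\|_{P_i})\le K$. Assume this and Lemma~\ref{lem:test}. For large enough $C$, separation gives $\rho(\|\cdot\|_{P_i},\|\cdot\|_{P_j})>\Lambda_2^4$, and so $\rho(M_i,M_j)>\Lambda_1^6$.

\textbf{Scores.} By Lemma~\ref{lem:test}, $M_i$ has score at least $|G_i|-k\beta n>|O|+\beta n$. Say that $M$ is \emph{near $i$} if $\rho(M,M_i)\le\Lambda_1^2$. If $M$ is near no $i$, take $\mathcal S=\{M_1,\dots,M_k\}$. The test $T_{\Lambda_1}(M,M_i)$ is the complement of $T_{\Lambda_1}(M_i,M)$, so it contains at most $\beta|C_i|$ points of $C_i$. Hence $M$ has score at most $|O|+\beta n$.

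\textbf{Selection.} As long as some $M_j$ remains, the next pick is near some $i$. That pick deletes every member near $i$, and no $M_j$ with $j\ne i$. So after renumbering, $\hat M_i$ is near $i$ for every $i$.

\textbf{Labels.} Now $\rho(\hat M_i,\|\cdot\|_{P_i})\le\Lambda_2/u$ and $\rho(\hat M_i,\hat M_j)>\Lambda_2^2$. By Lemma~\ref{lem:test}, $\hat C_i$ misses at most $k\beta n\le\eta|G_i|$ points of $G_i$.

The running time is $n_0^{\poly(1/\alpha)}+|\mathcal L|^{k+1}n\poly(d,k)=n\cdot d^{\poly(1/\alpha)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Apply Theorem~\ref{thm:main} with $t=2$, using \eqref{eq:student} and Proposition~\ref{prop:tv}. With equal clusters and $\epsilon\le0.49/k$, the margin is at least $0.02/k$ and $|G_i|\ge(1-k\epsilon)|C_i|$.
\end{proof}

\section{List-Decoding via Filtering and Splitting}\label{sec:list}

In this section we derive Theorem~\ref{thm:list} from Theorem~\ref{thm:cert}.

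\subsection{Algorithm}

Let $Y=\{y_1,\dots,y_n\}$. For weights $a\in[0,1]^n$, define $\|f\|_a^2=\frac1n\sum_ja_jf(y_j)^2$. The following system has indeterminates $w\in\R^n$ and $f$, where $f$ ranges over a fixed complement in $\cP$ of the kernel of $\|\cdot\|_a$:
\[
\cA(a)=\Bigl\{\,w_j^2=w_j\ \ \forall j,\quad\sum_jw_j=\lceil\alpha n/2\rceil,\quad\|f\|_a^2=1,\quad\frac1n\sum_jw_jf(y_j)^2\le\zeta\,\Bigr\}.
\]
The parameters $L$ and $1/\zeta$ are $\poly(1/\alpha)$ and are fixed in \eqref{eq:params}.

\begin{mdframed}
\begin{algorithm}[List-Decoding]\label{alg:list}\mbox{}
\begin{description}
\item[Given:] Points $Y$ and weights $a$, initially all $1$.
\item[Output:] A list of seminorms.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Add $\|\cdot\|_a$ to the list.
\item \textbf{SDP Solving:} Find a pseudo-distribution of degree $\poly(1/\alpha)$ that satisfies $\cA(a)$ and minimizes $|\pE w|$. If there is none, return.
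\item \textbf{Rounding:} For each $j$ with $\pE w_j>0$, let $Q_j(x)=\pE[w_jf(x)^2]/\pE w_j$.
\item \textbf{Filtering:} If some $Q=Q_j$ has $\frac1n\sum_ia_iQ(y_i)^2\ge L$, recurse once, on the weights $a_i\bigl(1-Q(y_i)^2/\max_{i':a_{i'}>0}Q(y_{i'})^2\bigr)$.
\item \textbf{Splitting:} Otherwise recurse, for each $Q_j$, on the weights $a_i\cdot\mathbf 1[Q_j(y_i)<1/2]$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\paragraph{Analysis of the Algorithm.}
Write the clean points as $x_j=\Phi(g_j)/q(g_j)$. Let $\Psi$ and $C_0$ be the polynomial and the constant of Theorem~\ref{thm:cert} for an orthonormal basis of $\{\bar f:f\in\cP\}$ and a parameter $\delta$. The next lemma is proved in Appendix~\ref{app:good}.

\begin{lemma}[Typical Samples Are Good]\label{lem:good}
There is $K_0=\poly(1/\alpha)$, independent of $\delta$, such that for $n\ge d^{\poly(1/\alpha\delta)}$ the following hold with probability $1-\alpha/1000$.
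\begin{enumerate}
\item For every $f\in\cP$, at most $\alpha n/8$ indices have $|f(x_j)|<\|f\|_P/K_0$.
\item At most $\alpha n/4$ indices have $|q(g_j)|^t\notin[1/K_0,K_0]$.
\item For every $f\in\cP$, $\frac1n\sum_j\bar f(g_j)^4\le K_0\|f\|_P^4$.
\item $\pE\frac1n\sum_j\Psi(v,g_j)\le2\delta$ for every pseudo-distribution of degree at least $2\delta^{-C_0}$ satisfying $|v|^2\le1$.
\end{enumerate}
\end{lemma}

Set
\begin{equation}\label{eq:params}
K=8K_0^5/\alpha,\qquad L=8K^5/\alpha,\qquad\delta=\alpha^3/(800K^3L),\qquad\zeta=\delta^{C_0+1}.
\end{equation}
Assume that $X$ is good, and number it so that common points have the same index in $X$ and $Y$. Choose a set $G$ of $\lceil\alpha n/2\rceil$ indices with $y_j=x_j$ and $|q(g_j)|^t\in[1/K_0,K_0]$. By item 3, $\frac1n\sum_{j\in G}f(y_j)^4\le K\|f\|_P^4$. So for $Q=\sum_lf_l^2$ with $f_l\in\cP$, the triangle inequality gives
\begin{equation}\label{eq:fourth}
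\frac1n\sum_{j\in G}Q(y_j)\le\Bigl(\frac1n\sum_{j\in G}Q(y_j)^2\Bigr)^{1/2}\le\sqrt K\sum_l\|f_l\|_P^2.
\end{equation}
Call $a$ \emph{faithful} if $\sum_{j\in G}a_j\ge\alpha n/4$. By item 1,
\begin{equation}\label{eq:dom}
\|f\|_P\le K\|f\|_a\qquad\text{for all $f\in\cP$ and all faithful $a$.}
\end{equation}
Diagonalizing the positive semidefinite matrix $\pE[w_jff^\top]/\pE w_j$ gives $Q_j=\sum_lf_{j,l}^2$, where
\begin{equation}\label{eq:Q}
\frac1n\sum_ia_iQ_j(y_i)=\sum_l\|f_{j,l}\|_a^2=1,\qquad\sum_l\|f_{j,l}\|_P^2=\frac{\pE[w_j\|f\|_P^2]}{\pE w_j}.
\end{equation}

\begin{lemma}[Rounding Finds a Polynomial That Is Small on the Inliers]\label{lem:round}
Suppose $a$ is faithful and some $f^*$ has $\|f^*\|_a=1$ and $\|f^*\|_P^2\le\zeta/K$. Then $\cA(a)$ is feasible, and for some $j$ at most $\alpha n/(32L)$ indices $i\in G$ have $Q_j(y_i)\ge1/2$.
\end{lemma}
\begin{proof}
By \eqref{eq:dom}, adding an element of the kernel of $\|\cdot\|_a$ changes neither seminorm of $f^*$. So we may take $f^*$ in the chosen complement. By \eqref{eq:fourth}, $(\mathbf 1_G,f^*)$ solves $\cA(a)$. The minimum-norm point $\pi=\pE w$ of a convex set containing $\mathbf 1_G$ satisfies $\langle\pi,\mathbf 1_G\rangle\ge|\pi|^2\ge|G|^2/n$. Thus $\frac1n\sum_{j\in G}\pE w_j\ge\alpha^2/4$.

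Let $v$ be the coordinate vector of $\bar f/K$. It is linear in the indeterminate $f$, and $|v|^2\preceq\|f\|_a^2$ by \eqref{eq:dom}. So $\pE$ satisfies $|v|^2\le1$. For $j\in G$ we have $f_v(g_j)^2\preceq f(y_j)^2$. Multiply item 1 of Theorem~\ref{thm:cert} by $w_j=w_j^2$, and use $\pE(1-w_j)\Psi\ge0$. This gives
\[
\pE\,\frac1n\sum_{j\in G}w_j|v|^2\le\delta^{-C_0}\,\pE\,\frac1n\sum_jw_jf(y_j)^2+\pE\,\frac1n\sum_j\Psi(v,g_j)\le3\delta.
\]
Hence some $j\in G$ has $\pE w_j>0$ and $\pE[w_j\|f\|_P^2]/\pE w_j\le12K^2\delta/\alpha^2$. By \eqref{eq:Q}, \eqref{eq:fourth} and Markov's inequality, at most $24K^3\delta n/\alpha^2\le\alpha n/(32L)$ indices $i\in G$ have $Q_j(y_i)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
\textbf{Running time.} Suppose a splitting step removes weight $\omega n$. By \eqref{eq:Q} and Cauchy--Schwarz, $1\le\frac12+\sqrt{L\omega}$, so $\omega\ge1/(4L)$. A path in the recursion tree therefore has at most $4L$ splitting steps. Every step shrinks the support of $a$, so a path has at most $n$ steps. The tree has $n^{O(L)}$ nodes, each taking time $n^{\poly(1/\alpha)}$.

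\textbf{Correctness.} Walk down from the root for as long as the hypotheses of Lemma~\ref{lem:round} hold. At a splitting step, follow the index $j$ given by that lemma. In total, these steps remove weight at most $4L\cdot\alpha n/(32L)=\alpha n/8$ from $G$.

At a filtering step, \eqref{eq:fourth}--\eqref{eq:Q} give $\frac1n\sum_{i\in G}a_iQ(y_i)^2\le K^5=\alpha L/8$. So at most an $\alpha/8$ fraction of the weight removed comes from $G$. In total, these steps also remove at most $\alpha n/8$ from $G$.

The weights thus stay faithful throughout the walk. The walk is finite, so it ends at a faithful $a$ for which no $f^*$ exists. There, $\sqrt{\zeta/K}\,\|f\|_a\le\|f\|_P\le K\|f\|_a$ for all $f\in\cP$. Lemma~\ref{lem:size} finishes the proof.
\end{proof}

\section{Certifiable Anti-Concentration of Gaussian Polynomials}\label{sec:cert}

In this section we prove Theorem~\ref{thm:cert}. All objects are polynomials in $v$ and in finitely many standard Gaussians, and $\E$ averages over the Gaussians. Every $\pE$ satisfies $|v|^2\le1$. For $p\ge2$ a power of two, put
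\[
\|A\|_p=(\pE\,\E A^p)^{1/p}.
\]
Since $\pE\,\E$ is a pseudo-expectation, $\|\cdot\|_p$ is nondecreasing in $p$, obeys the triangle inequality, and satisfies $\|AB\|_p\le\|A\|_{2p}\|B\|_{2p}$. Moreover,
\begin{equation}\label{eq:mono}
-B\preceq A\preceq B\quad\Longrightarrow\quad\|\kappa A\|_p\le\|\kappa B\|_p\ \text{ for every polynomial }\kappa,
\end{equation}
because $B^p-A^p$ is $(B-A)(B+A)$ times a sum of squares. None of the polynomials we construct depends on $\pE$.

Call a vector $F$ \emph{normalized of degree $\ell$} if it is linear in $v$, has degree at most $\ell$ in the Gaussians, and satisfies $\E|F|^2\le|v|^2$ for all real $v$. By Fact~\ref{fact:hyper}, such an $F$ has $\||F|^2\|_p\le(11p)^\ell$. We write $\Var F=\E|F-\E F|^2$.

We use one standard property of Hermite expansions. Let $g=\sqrt{1-\tau}\,x+\sqrt\tau\,y$ with $x,y$ independent standard Gaussians, and let $h(g)$ be of pure Hermite degree $i$. Then its part of Hermite degree $j$ in $y$ has squared norm
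\begin{equation}\label{eq:binom}
\tbinom ij\tau^j(1-\tau)^{i-j}\,\E h^2.
\end{equation}

The main tool is the next lemma, which is proved in Section~\ref{sec:toolkit}.

\begin{lemma}[Polynomial Cutoffs]\label{lem:cutoff}
For every $\ell$ there is $c_\ell$ such that the following holds. Let $F$ be normalized of degree $\ell$, let $m\ge1$ be an integer, $p\ge2$ a power of two, and $\delta\in(0,1/2]$. There is a polynomial $\kappa$ in $v$, the Gaussians of $F$, and fresh Gaussians, of total degree at most $(mp/\delta)^{c_\ell}$, such that
\[
\|1-\kappa\|_p\le\delta\qquad\text{and}\qquad\bigl\|\kappa\,|F|^{2m}\bigr\|_p\le\bigl((p/\delta)^{c_\ell}\sqrt m\bigr)^m
\]
for every $\pE$ of degree at least $(mp/\delta)^{c_\ell}$.
\end{lemma}

For sums of squares $A,B$, write $A\lhd B$ if for every $\delta\in(0,1/2]$ there is a $\Psi\succeq0$ of total degree $\poly(1/\delta)$ with
\[
A\preceq\poly(1/\delta)\,B+\Psi\qquad\text{and}\qquad\pE\,\E\Psi\le O(\delta),
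\]
for every $\pE$ of large enough degree $\poly(1/\delta)$. This relation is preserved by sums, constant factors, and averaging over some of the Gaussians. It is transitive: invoke the second relation with a suitable power of $\delta$. After rescaling $\delta$, Theorem~\ref{thm:cert} says exactly that $|v|^2\lhd f_v^2$.

\begin{lemma}[Values Control Gradients]\label{lem:grad}
If $F$ is normalized of degree $\ell$, then $|\nabla F|^2\lhd|F|^2$. The gradient is taken in the Gaussian variables.
\end{lemma}

\begin{lemma}[Variance Controls Fluctuations]\label{lem:fluct}
If $F$ is normalized of degree $\ell$, then $|F-\E F|^2\lhd\Var F$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Each $F=\nabla^jf_v$ is normalized up to a constant factor. By Lemma~\ref{lem:fluct},
\[
\E|F|^2=|\E F|^2+\Var F\preceq2|F|^2+2|F-\E F|^2+\Var F\ \lhd\ |F|^2+\Var F.
\]
The Gaussian Poincar\'e inequality compares two quadratic forms in $v$, so $\Var F\preceq\E|\nabla F|^2$. Iterate over $j=0,\dots,\ell$, and then apply Lemma~\ref{lem:grad} repeatedly:
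\[
|v|^2=\E f_v^2\ \lhd\ \sum_{j\le\ell}|\nabla^jf_v|^2\ \lhd\ f_v^2.
\]
Finally, average $\Psi$ over all Gaussians other than $g$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Let $s=|F-\E F|^2$ and $S=\E s$, so that $0\preceq S\preceq|v|^2$. Let $m=2\lceil1/\delta\rceil$ and $r=\sum_{i<m}(1-S)^i$. Then $1=rS+(1-S)^m$. Since $sr\preceq1/\delta+\delta s^2r^2$,
\[
s\preceq S/\delta+\Psi,\qquad\text{where }\Psi=\delta s^2r^2S+s(1-S)^m\succeq0.
\]
By Fact~\ref{fact:hyper}, $\E\Psi\preceq O(\delta)\,r^2S^3+S(1-S)^m$. For $S\in[0,1]$ the right side is at most $O(\delta)+1/m=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
It suffices to treat a scalar $f$. For a vector $F$, apply the scalar case to $\langle F,h\rangle$ with a fresh Gaussian $h$, drop the derivatives in $h$, and average over $h$.

\textbf{Linearizing.} Put $\tau=\delta^3$ and $g=\sqrt{1-\tau}\,x+\sqrt\tau\,y$. Let $\mu(x)=\E_yf$ and $u(x)=\E_y\nabla f$. The Hermite expansion in $y$ reads
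\[
f=\mu+\sqrt\tau\langle u,y\rangle+e=\sqrt\tau\,z+e,\qquad\text{where }z=\mu/\sqrt\tau+\langle u,y\rangle.
\]
By \eqref{eq:binom}, $\E e^2\le\ell^2\tau^2|v|^2$ and $\E|\nabla f-u|^2\le\ell^2\tau|v|^2$. The vector $(\mu,u)/\sqrt{\ell+1}$ is normalized. Let $\kappa$ be its cutoff from Lemma~\ref{lem:cutoff} with parameters $(N,16,\delta)$, for an odd $N$ chosen below. Note that $\kappa$ does not involve $y$.

\textbf{A bump with small expectation.} With $\cK_N$ from Lemma~\ref{lem:kernel}, let $b(z)=\cK_N(z^2/(\delta N)^2)$ and $\theta(z)=\int_0^zb$. Then $b$ is a square, and $b\le\min(1,\delta^2/z^2)$ for $|z|\le\delta N$. For all real $z$, that lemma gives
\[
1\le b(z)+z^2/\delta^2,\qquad|\theta(z)|\le2\delta+N\bigl(2z/(\delta N)\bigr)^{2N}.
\]
Fact~\ref{fact:hyper} in the variable $y$ gives $\E_yz^{4N}\preceq(22N/\tau)^{2N}(\mu^2+|u|^2)^{2N}$. Hence
\[
\|\kappa z^{2N}\|_2\le\bigl(\poly(1/\delta)\,N^{3/2}\bigr)^N,
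\]
where the $\poly(1/\delta)$ factor does not depend on $N$. Since $3/2<2$, we can take $N=\poly(1/\delta)$ so that, by \eqref{eq:mono}, $\|\kappa\theta(z)\|_2\le4\delta+N2^{-N}\le5\delta$. Gaussian integration by parts in $y$ is an identity of polynomials in $v$, and gives
\begin{equation}\label{eq:stein}
\pE\,\E\,\kappa^2|u|^2b(z)=\pE\,\E\,\kappa^2\langle u,y\rangle\theta(z)\le\|\kappa\langle u,y\rangle\|_2\,\|\kappa\theta(z)\|_2=O(\delta).
\end{equation}

\textbf{The certificate.} Let $H=\kappa^2|u|^2$. From $z^2\preceq2(f^2+e^2)/\tau$ and $2\delta^{-5}H\preceq\delta^{-11}+\delta H^2$ we get
\[
H\preceq Hb(z)+2\delta^{-5}H(e^2+f^2)\preceq\delta^{-11}f^2+Hb(z)+2\delta^{-5}He^2+\delta H^2f^2.
\]
Also $|\nabla f|^2\preceq2|\nabla f-u|^2+4(1-\kappa)^2|u|^2+4H$. Therefore $|\nabla f|^2\preceq4\delta^{-11}f^2+\Psi$, where
\[
\Psi=2|\nabla f-u|^2+4(1-\kappa)^2|u|^2+4Hb(z)+8\delta^{-5}He^2+4\delta H^2f^2\succeq0.
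\]
By Cauchy--Schwarz, Fact~\ref{fact:hyper} and \eqref{eq:stein}, the five terms have $\pE\,\E$ at most $O(\tau)$, $O(\delta^2)$, $O(\delta)$, $O(\delta^{-5}\tau^2)$ and $O(\delta)$. Each of these is $O(\delta)$.
\end{proof}

\section{Sum-of-Squares Toolkit}\label{sec:toolkit}

In this section we prove Lemma~\ref{lem:cutoff}. We need the algebraic form of the Fej\'er kernel and a decoupling statement.

\begin{lemma}[Fej\'er Kernel]\label{lem:kernel}
For odd $N$ there is a square polynomial $\cK_N$ of degree $N-1$ such that:
\begin{enumerate}
\item $\cK_N(x)\ge1-N^2x$ for $x\ge0$;
\item $\cK_N(x)\le\min(1,1/(N^2x))$ for $0\le x\le1$;
\item $\cK_N(x)\le(4x)^{N-1}$ for $x\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cK_N(x)=\bigl(T_N(\sqrt x)/(N\sqrt x)\bigr)^2$, where $T_N$ is the Chebyshev polynomial. Item 3 follows from $T_N(y)\le2^{N-1}y^N$ for $y\ge1$. For $x=\sin^2\varphi$, $\cK_N(x)$ is the square of
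\[
\frac{\sin N\varphi}{N\sin\varphi}=\frac1N\sum_{|j|<N/2}\cos2j\varphi.
\]
This gives item 2. Each cosine is at least $1-2j^2x\ge1-N^2x/2$, which gives item 1 when $N^2x<1$. Otherwise item 1 is trivial.
\end{proof}

\begin{lemma}[Decoupling into Few Terms]\label{lem:decouple}
Let $F$ be normalized of degree $\ell\ge1$, and let $J\ge1$. After adjoining fresh Gaussians,
\[
F=\E F+\sum_{i\le J}U_i(x_i)\,y_i+R.
\]
For each $i$, the vectors $x_i$ and $y_i$ are independent standard Gaussians, and the matrix $U_i$ is normalized of degree $\ell-1$. The remainder $R$ is linear in $v$, has degree at most $\ell$, and satisfies $\E|R|^2\le(1-2^{-\ell})^J|v|^2$.
\end{lemma}
\begin{proof}
Let $g$ collect the Gaussians of $F$, and let $g'$ be a fresh copy. Put $x_1=(g+g')/\sqrt2$, $y_1=(g-g')/\sqrt2$ and $U_1(x_1)=\E_{y_1}[Fy_1^\top]$. Then $U_1y_1$ is the orthogonal projection of $F$ onto Hermite degree one in $y_1$. Thus $\E|U_1|^2=\E|U_1y_1|^2\le\Var F$. By \eqref{eq:binom} with $\tau=1/2$, also $\E|U_1y_1|^2\ge2^{-\ell}\Var F$. So $F-U_1y_1$ is a polynomial of degree at most $\ell$ in $(g,g')$, with mean $\E F$ and variance at most $(1-2^{-\ell})\Var F$. Repeat the construction on it, $J$ times in all.
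\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cutoff}]
We induct on $\ell$. For $\ell=0$ take $\kappa=1$. Let $\ell\ge1$ and $s=|F|^2$.

\textbf{Step 1: a rough cutoff.} We show that for every even $M$ and all $p,\delta$, there is a $\kappa'$ of degree $\poly(Mp/\delta)$ with
\begin{equation}\label{eq:rough}
\|1-\kappa'\|_p\le\delta,\qquad\|\kappa's^M\|_p\le(AM^{7/4})^M,
\end{equation}
where $A=\poly(p/\delta)$ does not depend on $M$.

Apply Lemma~\ref{lem:decouple} with a power of two $J=O(\log(Mp))$ such that $(1-2^{-\ell})^J\le(22Mp)^{-\ell}$. By Fact~\ref{fact:hyper}, $\||R|^{2M}\|_{2p}\le1$. Also $\||\E F|^{2M}\|_{2p}\le1$.

Let $\kappa_i$ be the cutoff for $U_i$ given by induction, with parameters $(M,\,2pJ,\,\delta/(4J))$. It involves only $v$, $x_i$ and fresh Gaussians, so $y_i$ is independent of $(\kappa_i,U_i)$. Set $\kappa'=\prod_i\kappa_i$. By repeated Cauchy--Schwarz, every subproduct has $2p$-norm at most $(1+\delta/(4J))^J\le2$. Telescoping gives
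\[
\|1-\kappa'\|_p\le2\sum_i\|1-\kappa_i\|_{2p}\le\delta.
\]
Next, remove the factors other than $\kappa_i$ by Cauchy--Schwarz, and apply Fact~\ref{fact:hyper} in the variable $y_i$:
\begin{align*}
\bigl\|\kappa'|U_iy_i|^{2M}\bigr\|_p&\le2\bigl\|\kappa_i|U_iy_i|^{2M}\bigr\|_{2p}\\
&\le2(22Mp)^M\bigl\|\kappa_i|U_i|^{2M}\bigr\|_{2p}\le\bigl(\poly(pJ/\delta)\,M^{3/2}\bigr)^M.
\end{align*}
Finally,
\[
0\preceq s^M\preceq(J+2)^{2M}\Bigl(|\E F|^{2M}+\sum_i|U_iy_i|^{2M}+|R|^{2M}\Bigr).
\]
By \eqref{eq:mono}, $\|\kappa's^M\|_p\le(\poly(pJ/\delta)M^{3/2})^M$. Any fixed power of $J$ is $O((Mp)^{1/4})$, and \eqref{eq:rough} follows.

\textbf{Step 2: sharpening.} For $S\ge1$ and an odd $N$ chosen below, put $\Lambda=N^2S$, $M=4Nm$ and
\[
\psi(s)=1-\bigl(1-\cK_N(s/\Lambda)\bigr)^2.
\]
By Lemma~\ref{lem:kernel}, on $[0,\Lambda]$ we have $0\le\psi\le\min(1,2S/s)$ and $1-\psi\le(s/S)^2$. Beyond $\Lambda$ we have $|\psi|\le(4s/\Lambda)^{2N}$. So for all real $s\ge0$,
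\begin{equation}\label{eq:psi}
|1-\psi^m|\le m(s/S)^2+(4s/\Lambda)^M,\qquad|\psi^ms^m|\le(2S)^m+\Lambda^m(4s/\Lambda)^M.
\end{equation}
Since $s=|F|^2$ is a sum of squares, both bounds hold in the form required by \eqref{eq:mono}.

Take $\kappa'$ from Step 1 with parameters $(M,2p,\delta/3)$, and let $A$ be the corresponding factor in \eqref{eq:rough}. Set $\kappa=\kappa'\psi(s)^m$. We have $\|\kappa's^2\|_p\le2\|s\|_{4p}^2\le2(44p)^{2\ell}$. Choose $S=(44p)^\ell\sqrt{6m/\delta}$, so that $mS^{-2}\|\kappa's^2\|_p\le\delta/3$. Since $7/4<2$, we can then choose $N=\poly(mp/\delta)$ with
\[
N\ge\max(S,3/\delta)\qquad\text{and}\qquad N^2\ge8A(4Nm)^{7/4}.
\]
By \eqref{eq:rough}, $\|\kappa'(4s/\Lambda)^M\|_p\le2^{-M}$. Now \eqref{eq:psi} yields
\begin{align*}
\|1-\kappa\|_p&\le\|1-\kappa'\|_p+\|\kappa'(1-\psi^m)\|_p\le\delta/3+\delta/3+2^{-M}\le\delta,\\
\|\kappa s^m\|_p&\le2(2S)^m+(\Lambda/16^N)^m\le(5S)^m.
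\end{align*}
The last step uses $\Lambda\le N^3\le16^N$. Since $5S=\poly(p/\delta)\sqrt m$, this is the claimed bound. Every polynomial to which $\pE$ was applied has degree $\poly(mp/\delta)$, which completes the induction.
\end{proof}

\begin{thebibliography}{DHKK20}\small
\bibitem[ABB+24]{ABB24} P.~Anderson, M.~Bafna, R.-D.~Buhai, P.~K.~Kothari, D.~Steurer. Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures. arXiv:2411.12438.
\bibitem[BDJ+22]{BDJ22} A.~Bakshi, I.~Diakonikolas, H.~Jia, D.~M.~Kane, P.~K.~Kothari, S.~Vempala. Robustly learning mixtures of $k$ arbitrary Gaussians. STOC 2022.
\bibitem[Ber88]{Ber88} C.~Berg. The cube of a normal distribution is indeterminate. \emph{Ann.\ Probab.} 16, 1988.
\bibitem[BK20]{BK20} A.~Bakshi, P.~K.~Kothari. Outlier-robust clustering of non-spherical mixtures. arXiv:2005.02970.
\bibitem[BKR+24]{BKR24} A.~Bakshi, P.~K.~Kothari, G.~Rajendran, M.~Tulsiani, A.~Vijayaraghavan. Efficient certificates of anti-concentration beyond Gaussians. FOCS 2024.
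\bibitem[CLLZ23]{CLLZ23} S.~Chen, J.~Li, Y.~Li, A.~R.~Zhang. Learning polynomial transformations via generalized tensor decompositions. STOC 2023.
\bibitem[CW01]{CW01} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math.\ Res.\ Lett.} 8, 2001.
\bibitem[DHKK20]{DHKK20} I.~Diakonikolas, S.~B.~Hopkins, D.~Kane, S.~Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417.
\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, A.~Stewart. Robust estimators in high dimensions without the computational intractability. FOCS 2016.
\bibitem[DKN10]{DKN10} I.~Diakonikolas, D.~M.~Kane, J.~Nelson. Bounded independence fools degree-2 threshold functions. FOCS 2010.
\bibitem[DL01]{DL01} L.~Devroye, G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[FKP19]{FKP19} N.~Fleming, P.~Kothari, T.~Pitassi. Semialgebraic proofs and efficient algorithm design. \emph{Found.\ Trends Theor.\ Comput.\ Sci.} 14, 2019.
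\bibitem[HL18]{HL18} S.~B.~Hopkins, J.~Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.
\bibitem[IK22]{IK22} M.~Ivkov, P.~K.~Kothari. List-decodable covariance estimation. STOC 2022; arXiv:2206.10942.
\bibitem[Kan11a]{Kan11a} D.~M.~Kane. $k$-independent Gaussians fool polynomial threshold functions. CCC 2011.
\bibitem[Kan11b]{Kan11b} D.~M.~Kane. A small PRG for polynomial threshold functions of Gaussians. FOCS 2011.
\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~Klivans, P.~K.~Kothari. List-decodable linear regression. NeurIPS 2019.
\bibitem[KKLZ26]{KKLZ26} A.~Kalavasis, P.~K.~Kothari, S.~Li, M.~Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157.
\bibitem[KOTZ14]{KOTZ14} M.~Kauers, R.~O'Donnell, L.-Y.~Tan, Y.~Zhou. Hypercontractive inequalities via SOS, and the Frankl--R\"odl graph. SODA 2014.
\bibitem[KSS18]{KSS18} P.~K.~Kothari, J.~Steinhardt, D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
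\bibitem[LM21]{LM21} A.~Liu, A.~Moitra. Settling the robust learnability of mixtures of Gaussians. STOC 2021.
\bibitem[LRV16]{LRV16} K.~A.~Lai, A.~B.~Rao, S.~Vempala. Agnostic estimation of mean and covariance. FOCS 2016.
\bibitem[Nov25]{Nov25} G.~Novikov. Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.
\bibitem[PSD26]{PSD26} Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.
\bibitem[RY20]{RY20} P.~Raghavendra, M.~Yau. List decodable learning via sum of squares. SODA 2020.
\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
\end{thebibliography}

\appendix

\section{Total Variation vs Polynomial Separation for Student Distributions}

\begin{proposition}[TV Separation Implies Separation in Degree Two]\label{prop:tv}
Let $P,P'$ be Student distributions with $\nu,\nu'\in\{1,2,\dots,\infty\}$. If they are not $\Delta$-separated in degree $2$, where $\Delta\ge2$, then $\dtv(P,P')\le1-\exp(-\poly(\Delta))$.
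\end{proposition}
\begin{proof}
\textbf{The seminorm.} Let $P$ be the law of $\mu+Ag/\sqrt V$, where $A$ has full column rank $r$. The case of a point mass is immediate, so let $r\ge1$. Write a quadratic $f$ as
\[
f(\mu+Az)=a(|z|^2-r)+z^\top Fz+\langle l,z\rangle+c,
\]
with $F$ symmetric and traceless. By \eqref{eq:student}, $\|f\|_P^2\asymp\E[V^4f^2]$. Conditioning on $V$,
\[
\E[V^4f^2]=(2ra^2+2|F|^2)\,\E V^2+|l|^2\,\E V^3+\E\bigl[V^2(ar(1-V)+cV)^2\bigr].
\]
After tilting by $V^2$, the variable $V$ has mean $1+4/\nu$ and variance $\Theta(1/\nu)$. With $\xi=(ar-c)/\sqrt\nu$, the last term is thus of order $\xi^2+(c-4\xi/\sqrt\nu)^2\asymp a^2r^2/\nu+c^2$. Hence
\[
\|f\|_P\asymp|a|r\sigma+|F|+|l|+|c|,\qquad\text{where }\sigma^2=1/r+1/\nu.
\]

\textbf{The parameters are close.} By Lemma~\ref{lem:size}, $\rho(\|\cdot\|_P,\|\cdot\|_{P'})=O(\Delta)$. The same affine functions vanish on $P$ and $P'$, so they have the same affine hull. Choose coordinates on it in which $P$ is the law of $g/\sqrt V$ and $P'$ that of $m+Bg/\sqrt{V'}$. Write $BB^\top=\lambda^2(I+E)$ with $\tr E=0$. We compare the two seminorms on three kinds of polynomials.
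\begin{enumerate}
\item From $\langle e,x\rangle$ and $\langle e,x-m\rangle$, the operator norms of $B^{\pm1}$ and the length $|m|$ are $O(\Delta)$. So are $\lambda^{\pm1}$.
\item For traceless $F$, the polynomial $x^\top Fx$ has $c=\lambda^2\tr(FE)+m^\top Fm$ under $P'$. So $|E|\le\poly(\Delta)$.
\item The polynomial $|x|^2-r$ has $a=\lambda^2$ and $c=r(\lambda^2-1)+|m|^2$ under $P'$. So $\sigma'\le K\sigma$ and $|\log\lambda|\le K\sigma$ for some $K=\poly(\Delta)$. By symmetry, $\sigma\le K\sigma'$.
\end{enumerate}

\textbf{Coupling the scales.} Let $\varrho=\lambda^2V/V'$. We couple $V,V'$ so that, with probability $\exp(-\poly(\Delta))$,
\begin{equation}\label{eq:couple}
V^{\pm1}=O(1),\qquad\varrho^{\pm1}\le\poly(\Delta),\qquad|\log\varrho|\le\poly(\Delta)/\sqrt r.
\end{equation}
For finite $\nu$, the density of $\log V$ at $u$ is $\Theta(\sqrt\nu)\exp(-\frac\nu2(e^u-1-u))$.

If $\sigma\le2K/\sqrt r$, take $V,V'$ independent. With constant probability $|\log V|=O(\sigma)$ and $|\log V'|=O(\sigma')$, which gives \eqref{eq:couple}.

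Otherwise $\sigma,\sigma'>2/\sqrt r$, so $\sigma^2\asymp1/\nu$ and $\sigma'^2\asymp1/\nu'$. Use $e^u-1-u\le u^2e^{|u|}$. On the interval $|u|\le1/\sqrt\nu$, both $\log V$ and $\log(V'/\lambda^2)$ have density at least $\sqrt\nu\exp(-\poly(\Delta))$. A maximal coupling gives \eqref{eq:couple} with $\varrho=1$.

Given $V,V'$, the two laws are $\cN(0,I/V)$ and $\cN(m,\varrho(I+E)/V)$. Under \eqref{eq:couple}, the matrix $\varrho(I+E)$ is within Frobenius distance $\poly(\Delta)$ of $I$, and its eigenvalues are at least $1/\poly(\Delta)$. The Kullback--Leibler divergence of the two Gaussians is therefore at most $\poly(\Delta)$. The Bretagnolle--Huber inequality $1-\dtv\ge\frac12e^{-\mathrm{KL}}$ and the joint convexity of $\dtv$ complete the proof.
\end{proof}

\section{Typical Samples Are Good with High Probability}\label{app:good}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Items 1 and 2 follow from Lemma~\ref{lem:size} with $\beta=\alpha/16$, together with Fact~\ref{fact:vc} and Hoeffding's inequality.

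For items 3 and 4, let $H(v,g)$ be $f_v(g)^4$ or $\Psi(v,g)$. It is a nonnegative polynomial of total degree $m\le\poly(1/\delta)$, and $v$ has $D\le(d+1)^t$ coordinates. For each real $v$ in the unit ball, $\E H=O(1)$. Gaussian hypercontractivity then gives $\E H^2\le e^{O(m)}$, whatever the latent dimension.

A monomial in $v$ involves at most $m$ coordinates. By interpolation on a grid in those coordinates, its coefficient in $H(\cdot,g)$ is a linear combination of values of $H(\cdot,g)$ on the unit ball, with total weight $e^{\poly(m)}$. So each of the at most $(D+1)^m$ coefficients has variance $e^{\poly(m)}$.

It follows that the coefficient vectors of $\frac1n\sum_jH(\cdot,g_j)$ and $\E H$ have expected $\ell_1$ distance at most $d^{\poly(m)}/\sqrt n$. For the stated $n$, this distance is at most $\delta$ with probability $1-\alpha/4000$. Under $|v|^2\le1$, every monomial of degree at most $m$ has pseudo-expectation in $[-1,1]$. This proves item 4. It also proves item 3, by homogeneity and the bound $\E f_v^4=O(|v|^4)$.
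\end{proof}

\end{document}
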